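\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sw}{\mathsf{sw}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}[2]{\lfloor #1\rfloor_{#2}}

\title{\bf The Optimal Distortion of Threshold Approval Matching\\ with Random Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the assignment of $n$ items to $n$ agents with private unit-sum utilities, when each agent only reports which items she values above each of $t$ thresholds. For fixed thresholds, Latifian and Voudouris showed that the optimal randomized distortion is $\Theta(n^{1/(t+1)})$, and asked whether random thresholds can do better. We answer this question, including the leading constant. For expected welfare, with utilities fixed before the thresholds are drawn, the optimal distortion of non-adaptive mechanisms is
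\[
(1+o(1))\,\frac{x}{1-e^{-x}},\qquad x=\frac{\ln n}{t},
\]
as $n\to\infty$, uniformly in $t$. Thus one random threshold gives $(1+o(1))\ln n$ in place of $\Theta(\sqrt n)$. The upper bound uses the same thresholds for everyone, while the lower bound allows personalized ones. We also determine, up to constant factors and for every $t$, the optimal randomized distortion when thresholds may depend on earlier replies. Finally, we extend the non-adaptive result to agents with capacities and items with supplies of equal total, and remove an instance-dependent factor from the fixed-threshold bounds for that setting.
\end{abstract}

\section{Introduction}
When students bid for projects or reviewers bid for papers, they usually sort the options into a few grades instead of giving numerical values. Threshold approvals model such ballots: the designer announces $t$ utility levels, and each agent says between which two levels each item falls. The resulting loss is measured by the \emph{distortion}, the worst-case ratio between the optimal social welfare and the expected welfare of the computed assignment.

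Latifian and Voudouris~\cite{LV} proved that, in one-sided matching with unit-sum utilities, the optimal distortion is $\Theta(n^{1/t})$ for deterministic mechanisms and $\Theta(n^{1/(t+1)})$ for randomized ones. Their randomized mechanisms use randomness only to choose the matching; the thresholds are fixed. They left open whether randomizing the thresholds improves the tradeoff. This change asks nothing more of the agents, who fill in a ballot of the same form. We determine how much it helps, and how much more can be gained by letting thresholds depend on earlier replies.

\subsection{Our Contribution}
Throughout, utilities are unit-sum and independent of the mechanism's random choices, and agents reply sincerely. Let $\Phi(x)=x/(1-e^{-x})$.

Our main result concerns \emph{non-adaptive} mechanisms, which draw at most $t$ thresholds per agent before seeing any reply. Their optimal distortion $D_{\rm na}(n,t)$ satisfies, as $n\to\infty$ and uniformly over all $t\ge1$,
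\begin{equation}\label{eq:main}
D_{\rm na}(n,t)-1=\left(1\pm O\Big(\sqrt{\tfrac{\ln\ln n}{\ln n}}\Big)\right)\left(\Phi\Big(\frac{\ln n}{t}\Big)-1\right).
\end{equation}
For constant $t$, the distortion drops from $\Theta(n^{1/(t+1)})$ to $(1+o(1))(\ln n)/t$. Since \eqref{eq:main} estimates the excess over $1$, it is also sharp when $t$ is large. The lower bound (Theorem~\ref{thm:na-lower}) allows personalized, arbitrarily correlated thresholds. The upper bound (Theorem~\ref{thm:na-upper}) uses common thresholds, and its matching is a deterministic function of the thresholds and the replies.

We next consider \emph{adaptive} randomized mechanisms, which choose each threshold after seeing all earlier replies and query each agent at most $t$ times. For all $n\ge 2$ and $t\ge1$, their optimal distortion is
\begin{equation}\label{eq:adaptive}
D_{\rm ad}(n,t)=\Theta\Big(1+\frac{\log n}{N}\Big),\quad\text{where } N=\sum_{s=0}^{t-1}\min\{2^s,W\},\quad W=\Big\lceil\log_2\Big(2+\frac{\log_2n}{t}\Big)\Big\rceil
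\end{equation}
(Theorems~\ref{thm:ad-lower} and~\ref{thm:ad-upper}). This equals $\Theta(2^{-t}\log n)$ while $2^{t-1}\le W$, and $\Theta(1+(\log n)/(tW))$ once $t\ge2\lceil\log_2W\rceil$. Adaptivity therefore saves a factor of $O(\log\log n)$, and this saving is attained, for instance at $t=\lceil\sqrt{\log n}\rceil$. Constant distortion still requires $\Omega(\log n)$ thresholds.

In Section~\ref{sec:general} we allow capacities and supplies, both with total $T$. We show that \eqref{eq:main} holds with $T$ in place of $n$. For fixed thresholds, the bounds in the arXiv version of~\cite{LV} are $O(cT^{1/t})$ and $O(cT^{1/(t+1)})$, where $c$ depends on the maximum capacity or on the ratio of items to agents, respectively. We improve them to $2(4T)^{1/t}$ and $3T^{1/(t+1)}$.

\subsection{Related Work}
Distortion was introduced by Procaccia and Rosenschein~\cite{PR}. For unit-sum matching from rankings alone, the optimal randomized distortion is $\Theta(\sqrt n)$~\cite{FFZ}. Rankings have been supplemented with value queries~\cite{ABFV} and with threshold queries about single items~\cite{MML}. The fixed-threshold model of~\cite{LV} was recently carried over to multiwinner voting~\cite{LNV}.

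Random thresholds were used for participatory budgeting by Benad\`e et al.~\cite{BNPS}, who proved bounds of $O(\log^2m)$ and $\Omega(\log m/\log\log m)$ for $m$ projects, and for multiwinner voting by Bhaskar et al.~\cite{BDG}. Rounding weights to a randomly shifted geometric grid is a standard tool, and its loss factor $\Phi$ appears, for example, in Epstein et al.~\cite[Lemma~2.6]{ELMS}. Our non-adaptive mechanism is this rounding, with an additive offset to handle small utilities. The main new part of \eqref{eq:main} is that no choice of random ballots and no way of processing them does asymptotically better.

The closest recent work is by Amanatidis, Filos-Ratsikas and Voudouris~\cite{AFV}. Their mechanisms see full rankings and make $k$ adaptive value queries per agent, with no normalization of utilities. They show that the optimal randomized distortion in this model is $\Theta\big(\frac{\log n}{k\log(1+(\log n)/k)}\big)$, and their upper bound also uses randomly shifted thresholds. Our mechanisms see neither rankings nor exact values. Our lower bounds show that their bound of $O(\log n/\log\log n)$ for constant $k$ cannot be reached with a constant number of threshold approvals, even adaptive ones. In contrast, \eqref{eq:adaptive} matches their rate once $t$ exceeds a suitable multiple of $\log\log\log n$.

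As in~\cite{AFV}, our adaptive lower bound uses pools of items of geometrically growing size, with a hidden special pool for each agent. We add a random chain of subsets inside the pool, which preserves the unit sum and forces a binary search. Our adaptive mechanism builds on the greedy replacement rule from streaming and online matching~\cite{FKMSZ,FKMMP}.

\section{The One-Sided Matching Problem}
There are $n\ge2$ agents and $n$ items. Agent $i$ has utility $u_i(a)\ge0$ for item $a$, with $\sum_au_i(a)=1$. A matching $A$ gives each agent $i$ a distinct item $A_i$, and its social welfare is $\sw(A)=\sum_iu_i(A_i)$. We write $\OPT$ for the maximum welfare. A uniformly random matching has expected welfare $1$, so $\OPT\ge1$.

\paragraph{Elicitation method.}
When queried with a threshold $\tau\ge0$, agent $i$ replies with the set $\{a:u_i(a)>\tau\}$. The replies to $t$ thresholds carry the same information as the $t$ approval sets of~\cite{LV}. For a finite set $\Gamma$ of thresholds, let $\rd{u}{\Gamma}$ be the largest element of $\Gamma$ strictly below $u$, or $0$ if there is none. The replies of agent $i$ to $\Gamma$ determine $\rd{u_i(a)}{\Gamma}$ for every $a$.

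\paragraph{Mechanisms and distortion.}
A \emph{non-adaptive} mechanism draws sets $\Gamma_1,\dots,\Gamma_n$ of at most $t$ thresholds each, from any joint distribution. It queries each agent $i$ with $\Gamma_i$ and outputs a possibly random matching. The thresholds are \emph{common} if all the sets coincide, and \emph{fixed} if they are moreover deterministic. An \emph{adaptive} mechanism chooses each query as a function of its random bits and all earlier replies, and always queries each agent at most $t$ times. The distortion of a mechanism $f$ with output $A$ is
\[
\dist(f)=\sup_{(u_1,\dots,u_n)}\frac{\OPT}{\E[\sw(A)]},
\]
where the expectation is over all random choices of $f$. The quantities $D_{\rm na}(n,t)$ and $D_{\rm ad}(n,t)$ are the infima of $\dist(f)$ over the two classes. All constants in asymptotic notation are absolute, and ``large $n$'' means larger than an absolute constant.

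\paragraph{The function $\Phi$.}
We have $1/\Phi(x)=\frac1x\int_0^xe^{-s}\,ds$ and $\Phi(x)=\frac x2+\frac x2\coth\frac x2$. The derivative of $z\coth z$ is $(\sinh z\cosh z-z)/\sinh^2z$, which lies in $[0,1]$ for $z>0$. Hence $\frac12\le\Phi'\le1$. Since $\Phi(0^+)=1$, for all $x,y>0$,
\begin{equation}\label{eq:phi}
\frac x2\le\Phi(x)-1\le x,\qquad |\Phi(y)-\Phi(x)|\le2\,\Big|\frac yx-1\Big|\,(\Phi(x)-1).
\end{equation}

\section{Lower Bounds}

\subsection{Non-Adaptive Mechanisms}
We hide the favorite item of an agent among items whose utilities decay very slowly. Most items above a threshold are then only just above it, so a mechanism can obtain little more than the utility that the ballot certifies.

Let $n$ be large, and set
\[
\ell=\ln n,\quad x=\frac\ell t,\quad \eps=\sqrt{\frac{\ln\ell}{\ell}},\quad \eta=\eps\min\{1,x\},\quad B=\lceil n^{2\eps}\rceil,\quad K=\Big\lfloor\frac nB\Big\rfloor.
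\]
Then $\eta\le1/2$, $B\ge 2$ and $B^3<n$. For each $v\in[B^2/n,\,1/B]$ we define a random profile $\mathcal U_v$.
\begin{itemize}
\item Agents $1,\dots,K$ are \emph{active} and own disjoint blocks of $B$ items. An active agent assigns the utilities $vj^{-\eta}$, $j=1,\dots,B$, to her block in a uniformly random order, independently of the other agents. These sum to at most $Bv\le1$. She divides the remainder equally among the other $n-B$ items.
\item Every other agent has utility $1/n$ for every item.
\end{itemize}
An active agent values each item outside her block at most $2/n\le vB^{-\eta}$, and hence no more than any item inside it.

\begin{lemma}\label{lem:ballot}
Fix $v$ and the random bits of a non-adaptive mechanism. Under $\mathcal U_v$, each active agent $i$ satisfies
$\E[u_i(A_i)]\le e^{3\eta}\max\{\rd{v}{\Gamma_i},\,vB^{-\eta}\}$.
\end{lemma}

\begin{proof}
Condition on the utilities of the other agents and on the replies of $i$. This determines $A_i$. The replies split the block of $i$ into classes of items that no threshold separates, and within each class the utilities are still in uniformly random order. Thus the conditional expectation of $u_i(A_i)$ is at most the average utility of the highest class. If this class has $h$ items, its average is
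\[
\frac vh\sum_{j=1}^hj^{-\eta}\le\frac vh\int_0^hs^{-\eta}\,ds=\frac{vh^{-\eta}}{1-\eta}\le e^{2\eta}vh^{-\eta}.
\]
If $h=B$, we are done. Otherwise some $\tau\in\Gamma_i$ satisfies $v(h+1)^{-\eta}\le\tau<v$, and therefore $vh^{-\eta}\le2^\eta v(h+1)^{-\eta}\le e^\eta\rd{v}{\Gamma_i}$.
\end{proof}

The next lemma bounds how well $t$ thresholds can approximate a random value of $v$ from below.

\begin{lemma}\label{lem:average}
Let $\ln v$ be uniform on an interval of length $R$, let $y=R/t$, and let $\kappa\in(0,1)$. Every set $\Gamma$ of at most $t$ thresholds satisfies
\[
\E_v\Big[\max\Big\{\frac{\rd{v}{\Gamma}}v,\kappa\Big\}\Big]\le\frac1y\int_0^y\max\{e^{-s},\kappa\}\,ds.
\]
\end{lemma}

\begin{proof}
Move each threshold outside the range of $v$ to the nearest endpoint of that range. This does not decrease $\rd{v}{\Gamma}$ at any interior point. On the logarithmic scale, the range now consists of an initial piece on which $\rd{v}{\Gamma}=0$, followed by at most $t$ pieces that each start at a threshold. Let $d_1,\dots,d_t$ be the lengths of the latter pieces, padded with zeros, so that $\sum_kd_k\le R$. At distance $s$ from the start of such a piece, $\rd{v}{\Gamma}/v=e^{-s}$.

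The function $G(d)=\int_0^d\max\{e^{-s}-\kappa,0\}\,ds$ is non-decreasing and concave. The expectation therefore equals
\[
\kappa+\frac1R\sum_{k=1}^tG(d_k)\le\kappa+\frac{G(y)}y,
\]
which is the claimed bound.
\end{proof}

\begin{theorem}\label{thm:na-lower}
For large $n$ and every $t\ge1$, every non-adaptive mechanism $f$ satisfies
\[
\dist(f)-1\ge\Big(1-O\Big(\sqrt{\tfrac{\ln\ln n}{\ln n}}\Big)\Big)\Big(\Phi\Big(\frac{\ln n}t\Big)-1\Big).
\]
\end{theorem}

\begin{proof}
Assume that $D=\dist(f)$ is finite. Let $Kv\rho(v)$ be the expected total utility of the active agents under $\mathcal U_v$. The other agents contribute exactly $z=(n-K)/n\le1$ to every matching, so $\OPT=Kv+z$. Hence $Kv\rho(v)+z\ge(Kv+z)/D$. Since $Kv\ge B/2$, with $\gamma=2/B$ we obtain
\begin{equation}\label{eq:rho-lower}
\rho(v)\ge\frac1D-\gamma\Big(1-\frac1D\Big)\qquad\text{for every }v.
\end{equation}

Now draw $v\in[B^2/n,1/B]$ so that $\ln v$ is uniform, independently of the thresholds. We apply Lemma~\ref{lem:average} with $R=\ell-3\ln B$ and $\kappa=B^{-\eta}$. Then $(1-O(\eps))x\le y\le x\le\ell$, and
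\[
\ln(1/\kappa)=\eta\ln B\ge2\min\{1,x\}\ln\ell .
\]
If $x\le1$, then $\kappa\le e^{-y}$, so the bound in Lemma~\ref{lem:average} equals $1/\Phi(y)$. If $x>1$, then $\kappa\le\ell^{-2}$ and $\eta=\eps$, so the bound is at most
\[
\frac1{\Phi(y)}+\kappa\le\frac{1+(1+\ell)/\ell^2}{\Phi(y)}\le\frac{e^\eta}{\Phi(y)}.
\]
In both cases, Lemma~\ref{lem:ballot}, averaged over $v$, the active agents and the random bits, gives $\E_v[\rho(v)]\le e^{4\eta}/\Phi(y)$. Combining this with \eqref{eq:rho-lower} and rearranging,
\[
D-1\ge\frac{\Phi(y)-e^{4\eta}}{e^{4\eta}+\gamma\Phi(y)}.
\]
The denominator is $1+O(\eps)$, because $\gamma\Phi(y)\le2(1+\ell)/B=O(\eps)$. By \eqref{eq:phi}, both $|\Phi(y)-\Phi(x)|$ and $e^{4\eta}-1=O(\eps x)$ are $O(\eps)(\Phi(x)-1)$. The numerator is therefore at least $(1-O(\eps))(\Phi(x)-1)$.
\end{proof}

\subsection{Adaptive Mechanisms}
An adaptive mechanism could learn $v$ in the profiles above, so we need a different construction. Let $n$ be large, take $W$ and $N$ from \eqref{eq:adaptive}, and set
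\[
L=\Big\lfloor\frac{\log_4(n/4)}{W+1}\Big\rfloor-1.
\]
Since $2\le W=O(\log\log n)$, we have $L\ge1$ and $LW=\Omega(\log n)$.

Choose disjoint \emph{pools} of items $P_1,\dots,P_L$ of sizes $n_h=4^{(W+1)(h+1)}$. They fit because $\sum_hn_h\le2n_L\le n/2$. The \emph{base utility} $b$ gives each item of $P_h$ the value $b_h=1/(Ln_h)$, and every item outside the pools the value $0$. It is unit-sum.

Each agent independently draws chains and a type, as follows.
\begin{itemize}
\item For each $h$, she draws a chain $P_h=C_{h,0}\supset C_{h,1}\supset\dots\supset C_{h,2W}$, in which each set is a uniformly random quarter of the preceding one.
\item Independently of her chains, she has type $(h,k)$ with probability $\pi_{h,k}=2^{W-k}n_h/n$, for $1\le h\le L$ and $W<k\le2W$. With the remaining probability she has the \emph{null} type.
\end{itemize}
A null agent has utility $b$. An agent of type $(h,k)$ has utility
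\[
u(a)=\begin{cases}
2^kb_h & a\in C_{h,k},\\
\frac23\,2^jb_h & a\in C_{h,j}\setminus C_{h,j+1},\ 0\le j<k,\\
b(a) & a\notin P_h.
\end{cases}
\]
Since $\frac14\cdot2^{j+1}+\frac34\cdot\frac23\,2^j=2^j$, downward induction on $j$ shows that
\begin{equation}\label{eq:mean}
\text{the average of $u$ on $C_{h,j}$ is $2^jb_h$, for all $0\le j\le k$.}
\end{equation}
The case $j=0$ shows that $u$ is unit-sum.

The intervals $I_h=[\frac23b_h,\,4^Wb_h)$ are pairwise disjoint, because $4^Wb_{h+1}=b_h/4$. Outside $P_h$, an agent of type $(h,k)$ approves the same items as a null agent. Her reply to a threshold $\tau$ has the following properties, which are immediate from the definition of $u$.
\begin{enumerate}
\item[(R1)] If $\tau\notin I_h$, the reply is that of a null agent.
\item[(R2)] If $\tau\in I_h$, let $j\ge0$ satisfy $\frac232^jb_h\le\tau<\frac232^{j+1}b_h$. The approved part of $P_h$ is $C_{h,j+1}$ if $k>j$, and is empty if $k<j$. If $k=j$, it is $C_{h,j}$ or empty.
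\item[(R3)] The approved part of $P_h$ is always empty or a set $C_{h,j}$ with $j\le k$. Which case occurs, and the index $j$, depend only on $h$, $k$ and $\tau$.
\end{enumerate}

\begin{lemma}\label{lem:opt}
For this random profile, $\E[\OPT]\ge W2^W/e$.
\end{lemma}

\begin{proof}
Let each agent of type $(h,k)$ nominate a uniformly random item of her set $C_{h,k}$. Given her type, the nominee is uniform in $P_h$. Since $\sum_k\pi_{h,k}\le n_h/n$, any given agent nominates any given item with probability at most $1/n$. Hence, given the type and nominee of an agent, nobody else nominates that item with probability at least $(1-1/n)^{n-1}\ge1/e$. Giving each item that is nominated exactly once to its nominator yields expected welfare at least $\frac ne\sum_{h,k}\pi_{h,k}2^kb_h=W2^W/e$.
\end{proof}

\begin{lemma}\label{lem:alg}
For this random profile, every adaptive mechanism has $\E[\sw(A)]\le1+8N2^W/L$.
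\end{lemma}

\begin{proof}
Every matching has $\sum_ib(A_i)=1$. It thus suffices to prove that
$\E[u_i(A_i)-b(A_i)]\le8N2^W/(nL)$ for each agent $i$. Fix the random bits of the mechanism and the utilities of all other agents. The mechanism becomes a decision tree that queries $i$ at most $t$ times and outputs $A_i$.

Consider the run in which $i$ has type $(h,k)$. Let $J_{h,k}$ be the largest $j\ge1$ such that $C_{h,j}$ is the approved part of $P_h$ in one of her replies, and let $J_{h,k}=0$ if there is none. This is a function of her chain in $P_h$, and $J_{h,k}\le k$.

\emph{Step 1: the gain is limited by the deepest revealed set.}
Suppose that $J_{h,k}=j$ for some chain. By (R3) and induction on the queries, every chain with the same sets $C_{h,0},\dots,C_{h,j}$ produces the same run. So these sets determine whether $J_{h,k}=j$ and, if so, they determine $A_i$. Given these sets, the distribution of the rest of the chain is invariant under permutations of $C_{h,j}$. By \eqref{eq:mean}, each item of $C_{h,j}$ then has conditional expected utility $2^jb_h$. The other items of $P_h$ have smaller utility, and $u_i=b$ outside $P_h$.

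Hence the conditional expectation of $u_i(A_i)-b(A_i)$ is $0$ if $j=0$, and at most $2^jb_h$ if $j\ge1$. The null type contributes nothing. As $\pi_{h,k}b_h=2^{W-k}/(nL)$, we obtain
\begin{equation}\label{eq:gain}
\E[u_i(A_i)-b(A_i)]\le\frac{2^W}{nL}\,\E\Big[\sum_{(h,k):\,J_{h,k}\ge1}2^{J_{h,k}-k}\Big]\le\frac{2^W}{nL}\,\E\Big[2\sum_h|Q_h|\Big],
\end{equation}
where $Q_h=\{J_{h,k}:W<k\le2W\}\setminus\{0\}$. The last step uses $\sum_{k\ge j}2^{j-k}=2$ for each $j\in Q_h$.

\emph{Step 2: few depths can be revealed.}
Fix the chains of $i$, and call the run in which she is null the \emph{null run}. If it asks her no threshold in $I_h$, then by (R1) every type $(h,k)$ follows the null run, and $Q_h=\emptyset$.

Otherwise, let her $r$-th query be the first one in $I_h$. All $W$ types $(h,k)$ give the same first $r-1$ replies. By (R1) and (R2), each further query splits the surviving values of $k$ into at most three groups with a common reply, and if there are three, one is a singleton. So the maximum number $F(s)$ of different transcripts after $s$ further queries satisfies $F(0)=1$ and $F(s)\le2F(s-1)+1$. This gives $F(s)<2^{s+1}$. The transcript determines $J_{h,k}$, and at most $t-r+1$ queries remain, so
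\[
|Q_h|\le\min\{2^{t-r+2},W\}\le4\min\{2^{t-r},W\}.
\]
Since the intervals $I_h$ are disjoint, different pools have different values of $r\in\{1,\dots,t\}$. Thus $\sum_h|Q_h|\le4N$, and \eqref{eq:gain} completes the proof.
\end{proof}

\begin{theorem}\label{thm:ad-lower}
For all $n\ge2$ and $t\ge1$, every adaptive mechanism has distortion $\Omega(1+(\log n)/N)$.
\end{theorem}

\begin{proof}
Distortion is at least $1$, so we may assume that $n$ is large. Averaging the inequality $\dist(f)\,\E[\sw(A)]\ge\OPT$ over the random profile and using Lemmas~\ref{lem:opt} and~\ref{lem:alg}, we get
\[
\dist(f)\ge\frac{W2^W/e}{1+8N2^W/L}\ge\frac1{2e}\min\Big\{W2^W,\frac{LW}{8N}\Big\}.
\]
Since $N\ge t$, we have $2^W\ge(\log_2n)/N$. Together with $LW=\Omega(\log n)$, this proves the claim.
\end{proof}

\section{Upper Bounds}

\subsection{Non-Adaptive Mechanisms}
We space the thresholds evenly on the scale $\ln(u+\beta)$ and shift them all by one random amount. The offset $\beta$ ensures that the error on small utilities also vanishes as $t$ grows.

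\begin{definition}\label{def:shift}
For $\beta>0$, let $y=\ln(1+1/\beta)/t$. The \emph{shifted mechanism} $S_{t,\beta}$ draws $\theta$ uniformly from $(0,1)$ and queries every agent with
\[
\Gamma=\big\{\beta\,(e^{(k-\theta)y}-1):k=1,\dots,t\big\}.
\]
It outputs a matching that maximizes the \emph{rounded welfare} $\sum_i\rd{u_i(A_i)}{\Gamma}$.
\end{definition}

\begin{lemma}\label{lem:round}
For every $u\in[0,1]$, we have $\E\big[\rd{u}{\Gamma}\big]\ge\big(u-\beta(\Phi(y)-1)\big)/\Phi(y)$.
\end{lemma}

\begin{proof}
Let $g=\ln(1+u/\beta)/y\in[0,t]$, and let $k$ be the largest integer with $k-\theta<g$. Then $0\le k\le t$, and $U=g+\theta-k$ is uniform on $(0,1]$. We have $\rd{u}{\Gamma}\ge\beta(e^{(k-\theta)y}-1)$: equality holds if $k\ge1$, and the right side is negative if $k=0$. Hence $\rd{u}{\Gamma}+\beta\ge(u+\beta)e^{-Uy}$. The claim follows from $\E[e^{-Uy}]=1/\Phi(y)$.
\end{proof}

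\begin{theorem}\label{thm:na-upper}
For large $n$, every $t\ge1$ and $\beta=1/(n\ln^2n)$,
\[
\dist(S_{t,\beta})-1\le\Big(1+O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big)\Big(\Phi\Big(\frac{\ln n}t\Big)-1\Big).
\]
\end{theorem}

\begin{proof}
Let $\ell=\ln n$ and $\gamma=\ell^{-2}$, so that $n\beta\le\gamma\,\OPT$. The welfare of the output is at least its rounded welfare, which is at least the rounded welfare of an optimal matching. Summing Lemma~\ref{lem:round} over the pairs of that matching gives
\[
\E[\sw(A)]\ge\frac{\OPT-n\beta(\Phi(y)-1)}{\Phi(y)}\ge\OPT\cdot\frac{1-\gamma(\Phi(y)-1)}{\Phi(y)}.
\]
Here $\gamma(\Phi(y)-1)\le\gamma y=O(1/\ell)$. Therefore
\[
\dist(S_{t,\beta})-1\le\frac{(1+\gamma)(\Phi(y)-1)}{1-\gamma(\Phi(y)-1)}=\big(1+O(1/\ell)\big)(\Phi(y)-1).
\]
Finally, $y=(1+O((\ln\ell)/\ell))\,\ell/t$, so \eqref{eq:phi} gives the theorem.
\end{proof}

Theorems~\ref{thm:na-lower} and~\ref{thm:na-upper} prove \eqref{eq:main}. Its three regimes are as follows.

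\begin{corollary}
Let $n\to\infty$. If $t=o(\log n)$, then $D_{\rm na}(n,t)=(1+o(1))(\ln n)/t$. If $t/\ln n\to\alpha\in(0,\infty)$, then $D_{\rm na}(n,t)\to\Phi(1/\alpha)$. If $t=\omega(\log n)$, then $D_{\rm na}(n,t)=1+(\frac12+o(1))(\ln n)/t$.
\end{corollary}

\subsection{Adaptive Mechanisms}
The adaptive mechanism maintains prices on the items. It uses one query to screen a whole window of utility levels, and then runs a binary search in a single window.

Take $W\ge2$ and $N$ from \eqref{eq:adaptive}. Let $s$ be the largest integer in $\{0,\dots,t-1\}$ with $2^s\le W/2$, and set $w=2^s$ and $Z=\lceil\log_2(2n)/w\rceil$. Define the \emph{levels} $\mu_j=2^j/(2n)$. For $0\le h<Z$, \emph{window} $h$ consists of the indices $hw,\dots,hw+w-1$. Note that $\mu_{Zw}\ge1$.

\begin{definition}
The \emph{screening mechanism} starts with all items unassigned and all prices $p_a=0$. It processes the agents in a fixed order. For agent $i$ it does the following.
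\begin{enumerate}
\item It samples a uniformly random set of $\min\{t-s,Z\}$ windows. For each sampled window $h$, it queries $\mu_{hw}$ and forms the set $E_h=\{a:u_i(a)>\mu_{hw}\ge2p_a\}$.
\item If all these sets are empty, it moves to the next agent. Otherwise it takes the largest sampled $h$ with $E_h\neq\emptyset$. By binary search with $s$ queries, it finds the largest index $j$ in window $h$ such that $u_i(a)>\mu_j$ for some $a\in E_h$, together with such an item $a$.
\item It gives $a$ to $i$, leaves any previous holder of $a$ unassigned, and sets $p_a=\mu_j$.
\end{enumerate}
At the end it completes the matching arbitrarily. Each agent is queried at most $t$ times.
\end{definition}

\begin{lemma}\label{lem:screen}
With $q=\min\{1,(t-s)/Z\}$, the screening mechanism has distortion at most $8/q+2^{w+2}$.
\end{lemma}

\begin{proof}
Step~3 raises a price by at least $\mu_j/2$, so prices never fall. Let $\Delta_i$ be the price increase caused by agent $i$, and let $P=\sum_i\Delta_i$ be the final total price. The holder of an item values it above its price, so $\sw(A)\ge P$.

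Let $a^*$ be the item of agent $i$ in a fixed optimal matching, and let $u=u_i(a^*)$. Condition on the history before $i$ is processed, and let $p$ be the price of $a^*$ at that time. We claim that
\begin{equation}\label{eq:delta}
\E[\Delta_i\mid\text{history}]\ge\frac q4\Big(u-\frac1{2n}-2^{w+1}p\Big).
\end{equation}
We may assume that the right side is positive. Then $\mu_{j^*}<u\le\mu_{j^*+1}$ for some $0\le j^*<Zw$. The window $h^*$ containing $j^*$ satisfies $u>\mu_{h^*w}\ge u/2^w\ge2p$. It is sampled with probability $q$, and in that case $a^*\in E_{h^*}$. The mechanism then searches window $h^*$ or a higher one, and either way finds an index $j\ge j^*$. Hence $\Delta_i\ge\mu_{j^*}/2\ge u/4$, which proves \eqref{eq:delta}.

Bound $p$ by the final price of $a^*$, take expectations, and sum over the agents. Their optimal items are distinct, so
\[
\E[P]\ge\frac q4\Big(\OPT-\frac12-2^{w+1}\E[P]\Big).
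\]
Since $\OPT-\frac12\ge\frac12\OPT$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:ad-upper}
For all $n\ge2$ and $t\ge1$, the screening mechanism has distortion $O(1+(\log n)/N)$.
\end{theorem}

\begin{proof}
We bound the two terms in Lemma~\ref{lem:screen}. If $s=t-1$, then $N<2^t=2w$. Otherwise $W<4w$, and $N\le w+(t-s)W$. In both cases $N\le5(t-s)w$, so
\[
\frac1q\le1+\frac{\log_2(2n)}{(t-s)w}\le1+\frac{5\log_2(2n)}N.
\]
For the second term, we use $W\le2\cdot2^{W/2}$, the definition of $W$, and $N\le tW$:
\[
2^w\le2^{W/2}\le\frac{2\cdot2^W}W\le\frac4W\Big(2+\frac{\log_2n}t\Big)\le4+\frac{4\log_2n}N.\qedhere
\]
\end{proof}

Theorems~\ref{thm:ad-lower} and~\ref{thm:ad-upper} prove \eqref{eq:adaptive}.

\section{Generalized Setting}\label{sec:general}
We now turn to the model of~\cite[Section~5]{LV}, in which the numbers of agents and items may differ. Agent $i$ has an integer capacity $c_i\ge1$, item $a$ has $m_a\ge1$ copies, and $\sum_ic_i=\sum_am_a=T\ge2$. For $1\le j\le\min\{c_i,m_a\}$, agent $i$ has marginal utility $u_i(a,j)\ge0$ for her $j$-th copy of $a$, and her marginal utilities sum to $1$. Her reply to a threshold $\tau$ is the set of pairs $(a,j)$ with $u_i(a,j)>\tau$.

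An allocation respects all capacities and supplies. Its welfare is the sum of the marginal utilities of the assigned copies, and so has at most $T$ terms. Its rounded welfare is obtained by replacing each term $u$ with $\rd{u}{\Gamma}$. The mechanisms below maximize rounded welfare. We do not assume that marginal utilities decrease, and we make no claim about running time.

The only new ingredient is a substitute for the uniformly random matching.

\begin{lemma}\label{lem:circle}
There is a random allocation, depending only on the capacities and supplies, whose expected welfare is $1/2$. In particular, $\OPT\ge1/2$.
\end{lemma}

\begin{proof}
Partition a circle of length $T$ into half-open arcs of lengths $c_i$, one for each agent. Partition it again into arcs of lengths $m_a$, one for each item, and rotate this second partition uniformly at random. \emph{Offer} each item to the agent whose arc contains the starting point of the item's arc. Item $a$ is offered to agent $i$ with probability $c_i/T$.

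Order the items offered to $i$ by their starting points along her arc. All but the last lie inside her arc, so their supplies sum to at most $c_i$. Now toss a fair coin. On heads, each agent receives all copies of the items offered to her other than the last. On tails, each agent $i$ receives $\min\{c_i,m_a\}$ copies of the last item $a$ offered to her, if there is one. Both allocations are feasible.

Agent $i$ thus receives $\min\{c_i,m_a\}$ copies of each item $a$ with probability $c_i/(2T)$, and none otherwise. Her expected utility is $c_i/(2T)$, and these values sum to $1/2$.
\end{proof}

\begin{theorem}\label{thm:general}
In the generalized setting, the following hold for every $t\ge1$.
\begin{enumerate}
\item[(a)] With $t$ fixed thresholds, there is a deterministic mechanism with distortion at most $2(4T)^{1/t}$, and a randomized mechanism with distortion at most $3T^{1/(t+1)}$.
\item[(b)] For large $T$, there is a non-adaptive mechanism with $t$ common random thresholds and distortion at most $1+\big(1+O(\frac{\ln\ln T}{\ln T})\big)\big(\Phi(\frac{\ln T}t)-1\big)$.
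\end{enumerate}
\end{theorem}

\begin{proof}
(a) As in~\cite{LV}, use $\Gamma=\{\delta^{-1},\dots,\delta^{-t}\}$ for some $\delta>1$, and let $X$ maximize the rounded welfare. Every $u\in[0,1]$ has $\rd{u}{\Gamma}\ge(u-\delta^{-t})/\delta$. Summing over an optimal allocation gives
\[
\sw(X)\ge(\OPT-T\delta^{-t})/\delta.
\]
For $\delta=(4T)^{1/t}$, the right side is $(\OPT-\frac14)/\delta$, which is at least $\OPT/(2\delta)$ by Lemma~\ref{lem:circle}.

For the randomized bound, take $\delta=T^{1/(t+1)}$, so that $\sw(X)\ge\OPT/\delta-1$. Output $X$ with probability $1/3$, and the allocation of Lemma~\ref{lem:circle} otherwise. As in~\cite[Theorem~3.7]{LNV}, the additive terms cancel: the expected welfare is at least $\frac13(\OPT/\delta-1)+\frac23\cdot\frac12=\OPT/(3\delta)$.

(b) Use the thresholds of Definition~\ref{def:shift} with $\beta=1/(T\ln^2T)$, and maximize the rounded welfare. By Lemma~\ref{lem:round}, the expected welfare is at least $(\OPT-T\beta(\Phi(y)-1))/\Phi(y)$. By Lemma~\ref{lem:circle}, $T\beta\le\gamma\,\OPT$ for $\gamma=2/\ln^2T$. The calculation in the proof of Theorem~\ref{thm:na-upper} now applies with this $\gamma$ and $\ell=\ln T$.
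\end{proof}

One-sided matching is the special case of unit capacities and supplies, where $T=n$. Hence, in the worst case over instances with a given $T$, part~(b) is sharp in the sense of \eqref{eq:main} by Theorem~\ref{thm:na-lower}. Part~(a) matches the lower bounds $\Omega(n^{1/t})$ and $\Omega(n^{1/(t+1)})$ of~\cite[Theorems~3.5 and~3.6]{LV} for deterministic and randomized mechanisms with fixed thresholds.

\section{Conclusion and Open Problems}
For unit-sum matching, drawing the thresholds at random reduces the distortion of a constant number of threshold approvals from polynomial to logarithmic. We found the optimal non-adaptive distortion up to lower-order terms, and the optimal adaptive distortion up to constant factors. The leading constant in the adaptive case remains open, as does the rate at which the adaptive distortion tends to $1$ for large $t$. Our adaptive mechanism processes the agents one after another, and it would be interesting to know whether a few rounds of simultaneous ballots suffice. We also leave open whether its guarantee extends to the generalized setting.

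\end{document}
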